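\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}{Scenario}

\newcommand{\bits}{\{0,1\}}
\newcommand{\Ob}{\mathrm{Ob}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\HashGen}{\textnormal{\textsc{HashGen}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}

\title{Hardcore Bits from Obfuscation: \\ When Does a Hard-to-Find Secret {\em Look Random}?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many pseudorandom bits can be derived from a secret that is merely hard to find. The Goldreich--Levin theorem gives $O(\log n)$ hardcore bits for every one-way function. To our knowledge, all earlier ways of getting polynomially many for every one-way function need either differing-inputs obfuscation or exponential hardness. Assuming polynomially secure indistinguishability obfuscation, we prove that
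\begin{enumerate}
\item[(1)] every one-way function has polynomially many hardcore bits, and
\item[(2)] one hash family does the same for every unpredictable secret if and only if a worst-case exponential time hypothesis for circuits holds.
\end{enumerate}
The same hypothesis characterizes when point functions can be obfuscated in the presence of auxiliary input. It suffices for any constant number of points, while any unbounded number is impossible. Our proofs adapt the hashing and probing argument that Moitra, Mossel and Sandon used to spoof generalization.
\end{abstract}

\newpage

\section{Introduction}

A one-way function $f$ promises only that a preimage of $f(x)$ is hard to find. Most of its applications need a string $h(x)$ that looks uniformly random to someone who knows $f(x)$. Such {\em hardcore bits} go back to Blum and Micali~\cite{BM84}, and Goldreich and Levin~\cite{GL89} showed that every one-way function has $O(\log n)$ of them. Their reduction loses a factor exponential in the number of bits. If $f$ is subexponentially hard then one can afford $n^{\Omega(1)}$ bits, and some algebraic functions give many bits for special reasons~\cite{HSS93}. This leaves a basic question: {\em Does every one-way function have polynomially many hardcore bits?}

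One line of work approaches the question through obfuscation. Bellare, Stepanovs and Tessaro~\cite{BST14} showed that indistinguishability obfuscation (iO) suffices when $f$ is injective or has polynomially many preimages per image. For general $f$ they assumed a form of differing-inputs obfuscation. That is an extractability assumption, and there is evidence against its unrestricted version~\cite{GGHW14}. By contrast, iO can now be based on well-studied subexponential assumptions~\cite{JLS21}.

A second line of work avoids extractability. Brzuska and Mittelbach~\cite{BM14a} combine iO with point obfuscation that is secure under auxiliary input. Zhandry~\cite{Zha16} needs no obfuscation and uses extremely lossy functions, which he builds from the exponential hardness of decisional Diffie--Hellman (see \cite{ADDR26} for a recent construction). Both of these primitives inherently require exponential hardness: they are broken if the satisfiability of a circuit with $m$ inputs can be decided in time $2^{o(m)}$ times a polynomial in its size.

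We determine when exponential hardness is really needed, given iO. The distinction that matters is illustrated by two scenarios.

\begin{scenario}
A server has published a digest $f(x)$ of a random master secret $x$, and now wants to derive a long key from $x$. The digest has exponentially many preimages, and all we know is that finding one takes superpolynomial time. Here anyone can check a candidate preimage, using a circuit whose size we know in advance.
\end{scenario}

\begin{scenario}
A device holding $x$ has leaked a string $z$ through a side channel. The designer does not know how $z$ was produced, and assumes only that $x$ is hard to compute from it. Now there may be no way at all to check a candidate for $x$.
\end{scenario}

\noindent In each case we ask for a public hash function $h$ with long output such that $h(x)$ looks random to the attacker. We show:

\begin{enumerate}
\item[(1)] In the first scenario, polynomially secure iO is enough. This removes the differing-inputs assumption from the theorem of \cite{BST14} and puts nothing in its place.

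\item[(2)] In the second scenario, given iO, a solution exists exactly when circuit satisfiability is exponentially hard in the worst case. The same condition is necessary and sufficient for obfuscating point functions with auxiliary input.
\end{enumerate}

Our method comes from a paper on a different subject. Moitra, Mossel and Sandon~\cite{MMS21} showed that reading the code of an obfuscated model need not reveal whether it generalizes beyond its training set. Our main technical result also has a meaning in that setting. Under the hypothesis in (2), if an auditor who reads an obfuscated model would notice an edit at a single input, then that input belongs to a short list that the auditor could have computed and tested directly.

\subsection{Definitions and Main Results}

Constructions are uniform probabilistic polynomial time (PPT) algorithms. Adversaries are families of randomized polynomial-size circuits unless we say otherwise. All logarithms are base $2$. We recall the definition of iO in Section~\ref{sec:prelim}.

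\begin{definition}
A {\em source} is a sequence of distributions on pairs $(X,Z)$, one for each $n$, where $X\in\bits^n$ and $Z$ has polynomial length. It need not be efficiently samplable. It is {\em unpredictable} if every adversary that is given $Z$ outputs $X$ with negligible probability.

A {\em one-way family} is a PPT algorithm that on input $1^n$ outputs a circuit $f$ with $n$ inputs, such that for uniform $X$ every adversary that is given $(f,f(X))$ finds a preimage of $f(X)$ with negligible probability. It has {\em size} $s$ if $f$ always has size at most $s(n)$. We identify it with the unpredictable source in which $X$ is uniform and $Z=(f,f(X))$.
\end{definition}

An ordinary one-way function is the special case in which $f$ is determined by $n$.

\begin{definition}
An {\em $\ell$-bit hash family} is a PPT algorithm that on input $1^n$ outputs a circuit $h:\bits^n\to\bits^{\ell(n)}$. The {\em advantage} of an adversary $A$ on a source $(X,Z)$ is
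\[\big|\Pr[A(Z,h,h(X))=1]-\Pr[A(Z,h,r)=1]\big|,\]
where $r\in\bits^{\ell(n)}$ is uniform and $h$, $r$ and $(X,Z)$ are independent. The family is {\em hardcore} for the source if every adversary has negligible advantage. It is {\em weakly hardcore} if for every adversary and every constant $c$ the advantage is at most $n^{-c}$ for infinitely many $n$.
\end{definition}

Our first result places no restriction on the number or the structure of the preimages.

\begin{theorem}\label{thm:owf}
Suppose iO exists. For all polynomials $s$ and $\ell$ there is an $\ell$-bit hash family that is hardcore for every one-way family of size $s$.
\end{theorem}

The hash family depends on the one-way function only through $s$. We can remove this dependence too if we accept the weaker guarantee.

\begin{theorem}\label{thm:weak}
Suppose iO exists. For every polynomial $\ell$ there is an $\ell$-bit hash family that is weakly hardcore for every one-way family.
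\end{theorem}

For the second scenario we need to measure how many variables a small circuit can search over.

\begin{definition}\label{def:eth}
For a positive integer $a$, let $\mu_a(n)$ be the largest $m\le n$ for which some deterministic circuit of size at most $n^a$ decides the satisfiability of all circuits that have size at most $n$ and at most $m$ inputs. Let $\mu_a(n)=0$ if there is no such $m$. We say that {\em circuit ETH} holds if $\mu_a(n)=O(\log n)$ for every fixed $a$.
\end{definition}

\begin{remark}
This is a worst-case statement. It follows from the nonuniform version of the exponential time hypothesis~\cite{IP01}, which says that for some $\gamma>0$ and all large $m$, deciding 3-SAT on $m$ variables requires circuits of size $2^{\gamma m}$. The reason is that a 3-CNF on $O(\log n)$ variables has a circuit of size $O(\log^3 n)\le n$.
\end{remark}

\begin{definition}\label{def:point}
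Let $q(n)\ge1$. A {\em $q$-point obfuscator} is a PPT algorithm $O$ that takes $1^n$ and a set $S\subseteq\bits^n$ with $|S|\le q(n)$, and outputs a circuit $O(S)$ that accepts exactly $S$. It is {\em secure} if for every PPT algorithm $A$ with one-bit output, every polynomial $g$ and every constant $c$, there is a polynomial-size simulator $\Sim$ with one-bit output such that
\[\big|\Pr[A(1^n,z,O(S))=1]-\Pr[\Sim^{S}(1^n,z)=1]\big|\le n^{-c}\]
for all large $n$, all such $S$ and all $z$ of length at most $g(n)$. Here $\Sim$ has a membership oracle for $S$.
\end{definition}

This is worst-case virtual black-box security~\cite{BGI12} with dependent auxiliary input~\cite{GK05}. As in the work of Canetti~\cite{Can97} and Wee~\cite{Wee05}, the simulator may depend on the accuracy $n^{-c}$.

\begin{theorem}\label{thm:equiv}
Suppose iO exists. Then the following are equivalent.
\begin{enumerate}
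\item Circuit ETH holds.
\item For every polynomial $\ell$ there is an $\ell$-bit hash family that is hardcore for every unpredictable source.
\item There is a secure $1$-point obfuscator.
\item For every constant $q$ there is a secure $q$-point obfuscator whose simulators are uniform PPT algorithms that use $A$ as a black box, given a bound on its running time.
\end{enumerate}
\end{theorem}

Earlier point obfuscators rest on strong average-case assumptions. These include variants of decisional Diffie--Hellman~\cite{Can97,Zha16}, very strong one-way permutations~\cite{Wee05,BP12}, and iO together with a function that is assumed to be one-way on the sources in question~\cite{BS16}. That some hypothesis like circuit ETH is necessary is essentially an observation of Wee~\cite{Wee05}. The new part of Theorem~\ref{thm:equiv} is that it is sufficient. The restriction to constant $q$ is tight.

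\begin{theorem}\label{thm:imposs}
Suppose iO exists. If $q(n)$ is unbounded then there is no secure $q$-point obfuscator.
\end{theorem}

It was known that iO rules out obfuscation with auxiliary input for families of superpolynomial pseudo-entropy~\cite{BCC14} and for point functions with long outputs~\cite{BM14b}. Theorem~\ref{thm:imposs} sharpens the attack of \cite{BM14b}, which builds on \cite{BGI12}, so that it applies however slowly $q$ grows.

\subsection{Proof Ideas}

The argument of \cite{MMS21} has to compare two obfuscated programs that differ on exponentially many inputs. Their construction applies random linear hashes of every output length, so that the proof can choose the length afterwards. At a logarithmic length there are only polynomially many hash buckets, and these can be treated one at a time. If an observer notices a change to one bucket, then the change can be made conditional on the $j$th bit of a unique signature attached to that bucket, and the observer's reaction reveals the bit. This last step is the technique that Boyle, Chung and Pass~\cite{BCP14} introduced for circuits that differ on few inputs. We call it {\em probing}.

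We use the same combination of hashing and probing, but without signatures. Our hash function is an obfuscated pseudorandom function, as in \cite{BST14,BM14a}. A standard puncturing argument~\cite{SW14} shows that an attacker who distinguishes $h(x)$ from random must notice when the program is edited at the single input $x$. We would like to find $x$ by probing, but we cannot make that edit without knowing $x$. So we edit a hash bucket instead.

For Theorem~\ref{thm:owf} we intersect the bucket with the set of preimages of $f(x)$. At the right hash length this isolates a nearly uniform preimage, as in \cite{VV86,HILL99}. It will usually not be $x$. However, $x$ is itself a uniform preimage from the attacker's point of view, so the isolated one is about as likely to be noticed, and probing recovers it.

For Theorem~\ref{thm:equiv} we have nothing to intersect with, and the bucket has exponential size. We show that the attacker cannot tell an edit at $x$ from an edit on the entire bucket of $x$, even if it knows $x$ and there are only polynomially many buckets. To do so we grow $\{x\}$ into its bucket one dimension at a time, as in Zhandry's subspace-hiding obfuscation~\cite{Zha19}. Each step adds a coset whose name has $k$ bits. An attacker who notices the step can solve satisfiability on $k$ variables in the worst case. This use of iO as a worst-case to average-case reduction follows Komargodski et al.~\cite{KMN14} and Ilango and Lombardi~\cite{IL25}. Under circuit ETH the growth therefore goes unnoticed down to $k=O(\log n)$, and we can afford to probe every bucket.

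Theorem~\ref{thm:weak} uses a win-win argument at the threshold where a problem becomes hard, in the spirit of the unconditional part of \cite{MMS21}. If the growth has to stop at $m$ bits then satisfiability on $m$ variables is easy, and we can use this to search the $2^m$ buckets.

\section{Proof of Hardcore Bits for Every One-Way Function}

\subsection{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, identify $\bits^n$ with $\F^n$, and set $H_j=\{y\in\bits^n:y_j=1\}$. The size of a circuit counts its inputs, gates and outputs. We write $C\equiv C'$ if two circuits compute the same function. We identify a circuit that has one output with the set that it accepts, and we pass sets to algorithms as the obvious circuits. The letters $\epsilon$ and $\delta$ always denote inverse polynomials in $n$.

\begin{definition}[\cite{BGI12}]
An {\em indistinguishability obfuscator} is a PPT algorithm $\Ob$ with the following properties.
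\begin{enumerate}
\item For every circuit $C$, it always holds that $\Ob(1^n,C)\equiv C$.
\item For every polynomial $t$ there is a negligible $\nu$ such that, for all circuits $C\equiv C'$ of the same size at most $t(n)$ and all $A$ of size at most $t(n)$,
\[\big|\Pr[A(\Ob(1^n,C))=1]-\Pr[A(\Ob(1^n,C'))=1]\big|\le\nu(n).\]
\end{enumerate}
\end{definition}

We fix such an obfuscator for the rest of the paper. For a polynomial $\sigma$, we write $\Ob_\sigma(C)$ for the result of padding $C$ to size $\sigma(n)$, if it is smaller, and then obfuscating it.

\begin{definition}
A {\em puncturable pseudorandom function} is an efficiently computable family $F_K:\bits^n\to\bits^{\ell(n)}$ with efficiently samplable keys, together with an efficient algorithm that takes $K$ and $x$ and outputs a key $K_x$, such that the following hold.
\begin{enumerate}
\item From $K_x$ one can efficiently compute $F_K(y)$ for every $y\ne x$.
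\item For every polynomial $t$, circuits of size $t(n)$ distinguish $(K_x,F_K(x))$ from $(K_x,r)$, where $r$ is uniform, with advantage bounded by a negligible function that does not depend on $x$.
\end{enumerate}
\end{definition}

If one-way functions exist then so do puncturable pseudorandom functions, for every polynomial $\ell$~\cite{GGM86,BW13,KPTZ13,BGI14}. A one-way family gives a one-way function by treating the coins that generate $f$ as part of the input. Theorems~\ref{thm:owf} and~\ref{thm:weak} are vacuous if there is no one-way family, so in their proofs we may assume that $F$ exists. We also need the isolation lemma of Valiant and Vazirani~\cite{VV86}, in a form that says which element is isolated.

\begin{lemma}\label{lem:isolate}
Let $S\subseteq\bits^d$. Choose $k\in[d+1]$ uniformly, and then choose $M\in\F^{k\times d}$ and $v\in\F^k$ uniformly. For each $x\in S$,
\[\Pr\big[\{y\in S:My=v\}=\{x\}\big]\ge\frac{1}{8(d+1)|S|}.\]
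\end{lemma}

\begin{proof}
With probability $1/(d+1)$ we choose the $k$ that satisfies $2|S|\le 2^k<4|S|$. Given this $k$, the event $Mx=v$ has probability $2^{-k}>1/(4|S|)$ and is independent of $M$. The probability that $My=Mx$ for some other $y\in S$ is at most $|S|2^{-k}\le1/2$.
\end{proof}

\subsection{Our construction}

For a circuit $W$ with $n$ inputs and one output, and a string $r\in\bits^{\ell(n)}$, let $F_K[W\to r]$ be the circuit that outputs $r$ on inputs in $W$ and $F_K(y)$ on every other input $y$. Similarly, let $P_{K_x,r}$ be the circuit that outputs $r$ on input $x$ and uses $K_x$ to compute $F_K(y)$ on every other input $y$.

The construction has one parameter, a polynomial $w(n)\ge n^3$. Let $\sigma$ be a polynomial that bounds the sizes of $F_K$, of $P_{K_x,r}$, and of $F_K[W\to r]$ for all $W$ of size at most $w(n)$.

\begin{algorithm}[H]
\caption{$\HashGen_w$}
{\bf Input:} A string $1^n$.

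{\bf Output:} A circuit $h:\bits^n\to\bits^{\ell(n)}$.
\begin{enumerate}
\item Sample a key $K$.
\item Return $h=\Ob_\sigma(F_K)$.
\end{enumerate}
\end{algorithm}

\subsection{Overview}

An attacker against $\HashGen_w$ can be turned into a test on sets: given $W$, we edit the hash function on $W$, obfuscate it, and see what the attacker says. By the security of iO, the answer depends on the set and hardly at all on the circuit that describes it. This is the only property of the test that we use, so we give such tests a name. We then show that a successful attacker yields a test that reacts to the secret, and that a point to which a test reacts can be recovered from any set that behaves like that point.

\subsection{Auxiliary Procedures}

\begin{definition}
Let $w(n)\ge n^3$ be a polynomial and let $d=d(n)$. A {\em family of inspectors} of width $w$ consists of a set $\mathcal T_n$ of randomized circuits for each $n$. Each $T\in\mathcal T_n$ takes a circuit $W$ with $d$ inputs, one output and size at most $w(n)$, and returns a bit. We require the following.
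\begin{enumerate}
\item There is a polynomial $t$ such that every $T\in\mathcal T_n$ has size at most $t(n)$.
\item There is a negligible $\nu$ such that $|\Pr[T(W)=1]-\Pr[T(W')=1]|\le\nu(n)$ whenever $T\in\mathcal T_n$ and $W\equiv W'$.
\end{enumerate}
Unless we say otherwise, $d=n$.
\end{definition}

If a set $S$ has a circuit of size at most $w(n)$, let $p_T(S)$ be the probability that $T$ accepts the lexicographically first such circuit. We can {\em estimate $p_T(S)$ to within $\delta$} by averaging $\lceil10n/\delta^2\rceil$ runs of $T$ on any circuit for $S$ of size at most $w(n)$. For large $n$ we have $\nu(n)\le\delta/2$, so by Hoeffding's inequality the error exceeds $\delta$ with probability at most $2e^{-5n}\le4^{-n}$.

\begin{definition}
A point $x$ is {\em $\epsilon$-visible} to $T$ over a set $U$ if $|p_T(U\cup\{x\})-p_T(U)|\ge\epsilon$.
\end{definition}

Given a source $(X,Z)$ and an adversary $A$ against $\HashGen_w$, define $T_z$ for each possible value $z$ of $Z$ as follows. On input $W$ it samples $K$ and a uniform $r$, and returns
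\[A\big(z,\Ob_\sigma(F_K[W\to r]),r\big).\]

\begin{lemma}\label{lem:puncture}
The circuits $T_z$ form a family of inspectors of width $w$. For all large $n$ at which $A$ has advantage at least $3\epsilon$, the point $X$ is $\epsilon$-visible to $T_Z$ over $\emptyset$ with probability at least $\epsilon$.
\end{lemma}

\begin{proof}
If $W\equiv W'$ then $F_K[W\to r]\equiv F_K[W'\to r]$ for all $K$ and $r$. So the first claim follows from the security of iO, with $z$ and $r$ wired into the distinguisher.

Now fix a value $(x,z)$ of the source, and consider giving $A$ the string $z$ together with one of the following pairs, where $r$ is uniform.
\begin{enumerate}
\item $\big(\Ob_\sigma(F_K),\,F_K(x)\big)$.
\item $\big(\Ob_\sigma(P_{K_x,F_K(x)}),\,F_K(x)\big)$.
\item $\big(\Ob_\sigma(P_{K_x,r}),\,r\big)$.
\item $\big(\Ob_\sigma(F_K[\{x\}\to r]),\,r\big)$.
\end{enumerate}
The circuits in the first two pairs are equivalent, and so are the circuits in the last two. The middle two pairs are indistinguishable by the security of the punctured key. Hence $A$ accepts the first pair with probability $p_{T_z}(\{x\})$, up to a negligible error. Since $F_K\equiv F_K[\emptyset\to r]$, it accepts $(\Ob_\sigma(F_K),r)$ with probability $p_{T_z}(\emptyset)$, up to a negligible error. The error bounds do not depend on $(x,z)$.

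So if the advantage is at least $3\epsilon$ and $n$ is large, then $|p_{T_Z}(\{X\})-p_{T_Z}(\emptyset)|$ has expectation at least $2\epsilon$. It is at most $1$, so it is at least $\epsilon$ with probability at least $\epsilon$.
\end{proof}

The next procedure reads off a visible point one bit at a time.

\begin{algorithm}[H]
\caption{$\Probe^T(U,B,\epsilon)$}
{\bf Input:} Circuits for sets $U,B\subseteq\bits^n$, an accuracy $\epsilon$, and access to an inspector $T$.

{\bf Output:} A string in $\bits^n$.
\begin{enumerate}
\item Let $e_0$ be an estimate of $p_T(U)$ to within $\epsilon/16$.
\item For each $j\in[n]$, let $e_j$ be an estimate of $p_T(U\cup(B\cap H_j))$ to within $\epsilon/16$.
\item Return the string whose $j$th bit is $1$ if and only if $|e_j-e_0|\ge\epsilon/2$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:probe}
Fix a family of inspectors, let $n$ be large, and let $T\in\mathcal T_n$. Suppose that the circuits used by $\Probe^T(U,B,\epsilon)$ and the circuit for $U\cup\{x\}$ have size at most $w(n)$. Suppose also that $x$ is $\epsilon$-visible to $T$ over $U$, and that for every $j\in[n]$,
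\begin{equation}\label{eq:close}
\big|p_T(U\cup(B\cap H_j))-p_T(U\cup(\{x\}\cap H_j))\big|\le\epsilon/4.
\end{equation}
Then $\Probe^T(U,B,\epsilon)$ returns $x$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
All of the estimates are accurate with probability at least $1-(n+1)4^{-n}\ge1/2$. Suppose that they are. If $x_j=1$ then $\{x\}\cap H_j=\{x\}$, so $|e_j-e_0|\ge\epsilon-\epsilon/4-\epsilon/8>\epsilon/2$. If $x_j=0$ then $\{x\}\cap H_j=\emptyset$, so $|e_j-e_0|\le\epsilon/4+\epsilon/8<\epsilon/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:owf}}

\begin{proof}
We use $\HashGen_w$ with $w(n)=n^3+n\,s(n)$. Suppose that it is not hardcore for some one-way family of size $s$. Then there are an adversary $A$ and an inverse polynomial $\epsilon$ such that $A$ has advantage at least $3\epsilon$ for infinitely many $n$. Let $T_z$ be the corresponding inspectors. We invert the family as follows.

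\begin{algorithm}[H]
\caption{{\sc Invert}}
{\bf Input:} A pair $z=(f,u)$.

{\bf Output:} A candidate preimage of $u$.
\begin{enumerate}
\item Choose $k\in[n+1]$, $M\in\F^{k\times n}$ and $v\in\F^k$ uniformly.
\item Let $B=\{y:f(y)=u\text{ and }My=v\}$.
\item Return $\Probe^{T_z}(\emptyset,B,\epsilon)$.
\end{enumerate}
\end{algorithm}

The sets $B\cap H_j$ have circuits of size $O(s(n)+n^2)$, which is at most $w(n)$ for large $n$. So {\sc Invert} is well defined and has polynomial size.

Fix $z=(f,u)$, let $S=f^{-1}(u)$, and let $G\subseteq S$ be the set of preimages that are $\epsilon$-visible to $T_z$ over $\emptyset$. The events $B=\{x\}$ for $x\in G$ are disjoint. By Lemma~\ref{lem:isolate}, one of them occurs with probability at least $|G|/(8(n+1)|S|)$. When $B=\{x\}$, the left side of \eqref{eq:close} is zero. So by Lemma~\ref{lem:probe}, {\sc Invert} returns an element of $S$ with probability at least
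\[\frac{1}{16(n+1)}\cdot\frac{|G|}{|S|}.\]
Conditioned on $Z=z$, the secret $X$ is uniform on $S$. Hence the expectation of $|G|/|S|$ over $Z$ is the probability that $X$ is $\epsilon$-visible to $T_Z$ over $\emptyset$. By Lemma~\ref{lem:puncture} this is at least $\epsilon$ for infinitely many $n$. For those $n$ we invert with probability at least $\epsilon/(16(n+1))$, which contradicts one-wayness.
\end{proof}

\section{Secrets that cannot be checked}

In the remaining theorems the edited program cannot contain a test for the secret, either because there is none or because it is too large. Our plan is to show that a whole hash bucket can stand in for a single point, provided that the hash has at least $\mu_a(n)$ bits. The first three lemmas hold whether or not circuit ETH does. After that we will split into two cases.

We begin by showing that an inspector who notices a set with a random $k$-bit name can search over $k$ variables.

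\begin{lemma}\label{lem:hide}
Fix a family of inspectors, with any $d$, and an inverse polynomial $\delta$. There is a constant $a$, depending only on $t$, $w$ and $\delta$, such that the following holds for all large $n$. Let $T\in\mathcal T_n$ and $\mu_a(n)<k\le n$. Let $U\subseteq\bits^d$ and $Q:\bits^d\to\bits^k$ have circuits of size at most $w(n)/3$. Then for uniform $v\in\bits^k$,
\[\E_v\big|p_T(U\cup Q^{-1}(v))-p_T(U)\big|\le\delta.\]
\end{lemma}

\begin{proof}
Suppose that the expectation exceeds $\delta$ for some $T$, $U$, $Q$ and $k\le n$. We will show that $\mu_a(n)\ge k$. Call $v$ {\em good} if $|p_T(U\cup Q^{-1}(v))-p_T(U)|\ge\delta/2$. At least a $\delta/2$ fraction of all $v$ are good.

Let $\varphi$ be a circuit of size at most $n$ with at most $k$ inputs. We view it as a function on $\bits^k$ by adding unused inputs, and we run the following trial.
\begin{enumerate}
\item Let $\varphi'$ be the conjunction of $\varphi$ with a random linear system in $k$ variables, chosen as in Lemma~\ref{lem:isolate}.
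\item Choose $\tau\in\bits^k$ uniformly, and let $W=U\cup\{y:\varphi'(Q(y)+\tau)=1\}$.
\item Estimate $p_T(W)$ and $p_T(U)$ to within $\delta/16$. Accept if the estimates differ by at least $\delta/4$.
\end{enumerate}
The circuit for $W$ has size at most $2w(n)/3+O(n^2)\le w(n)$.

If $\varphi$ is unsatisfiable then $W$ and $U$ are the same set, so the trial accepts with probability at most $2\cdot4^{-n}$. If $\varphi$ is satisfiable then with probability at least $1/(8(n+1))$ the circuit $\varphi'$ has exactly one satisfying assignment $v_0$. In that case $W=U\cup Q^{-1}(v_0+\tau)$, and $v_0+\tau$ is uniform. If it is good and the estimates are accurate, then they differ by at least $\delta/2-\delta/8>\delta/4$. So the trial accepts with probability at least $\delta/(32(n+1))$.

Running $\lceil64(n+1)/\delta\rceil$ independent trials and accepting if any of them accepts therefore decides satisfiability with error at most $1/3$. By taking a majority of polynomially many repetitions and fixing the coins~\cite{Adl78}, we get a deterministic circuit that is correct on every $\varphi$. It has $T$, $U$ and $Q$ wired in, and its size is at most $n^a$ for a constant $a$ that depends only on $t$, $w$ and $\delta$. Thus $\mu_a(n)\ge k$.
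\end{proof}

Applying this repeatedly lets us grow a point into a random affine subspace through it. The point is arbitrary, so the inspector may know it.

\begin{lemma}\label{lem:grow}
Fix a family of inspectors and an inverse polynomial $\delta$. There is a constant $a$, depending only on $t$, $w$ and $\delta$, such that the following holds for all large $n$. Let $T\in\mathcal T_n$, $x\in\bits^n$ and $\mu_a(n)\le m\le n$. Let $U$ have a circuit of size at most $w(n)/4$, and let $H$ be one of $\bits^n,H_1,\dots,H_n$. Then for a uniformly random subspace $V\subseteq\F^n$ of codimension $m$,
\[\E_V\big|p_T(U\cup((x+V)\cap H))-p_T(U\cup(\{x\}\cap H))\big|\le\delta.\]
\end{lemma}

\begin{proof}
Take $a$ from Lemma~\ref{lem:hide} with accuracy $\delta/(2n)$. Let $V_n=\{0\}$. For $k=n,\dots,m+1$, let $V_{k-1}$ be a uniformly random subspace of codimension $k-1$ that contains $V_k$. By symmetry, $V_m$ is distributed like $V$. Put $U_k=U\cup((x+V_k)\cap H)$. We need to bound $\E|p_T(U_m)-p_T(U_n)|$.

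Fix $k$ with $m<k\le n$ and condition on $V_k$. Choose a matrix $M\in\F^{k\times n}$ whose kernel is $V_k$, and define
\[Q(y)=\begin{cases}M(y+x)&\text{if }y\in H,\\0&\text{otherwise.}\end{cases}\]
The possible values of $V_{k-1}$ are the sets $V_k\cup\{y:My=v\}$, one for each nonzero $v\in\F^k$. So $U_{k-1}=U_k\cup Q^{-1}(v)$ for a uniformly random nonzero $v$. Both $U_k$ and $Q$ have circuits of size at most $w(n)/4+O(n^2)\le w(n)/3$, and $k>\mu_a(n)$, so Lemma~\ref{lem:hide} applies. Conditioning on $v\ne0$ at most doubles the expectation of a nonnegative quantity. Hence $\E|p_T(U_{k-1})-p_T(U_k)|\le\delta/n$. Summing over the at most $n$ values of $k$ proves the lemma.
\end{proof}

It follows that a visible point can be recovered from its hash value alone. We state this for several points at once, since that is what the $q$-point obfuscator will need.

\begin{lemma}\label{lem:decode}
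Fix a family of inspectors, a constant $q$ and an inverse polynomial $\epsilon$. There is a constant $a$, depending only on $t$, $w$, $q$ and $\epsilon$, such that the following holds for all large $n$. Let $T\in\mathcal T_n$, $\mu_a(n)\le m\le n$ and $i\in[q]$. Suppose that $x_i$ is $\epsilon$-visible to $T$ over $\{x_1,\dots,x_{i-1}\}$. Choose $M_1,\dots,M_i\in\F^{m\times n}$ uniformly and independently, and let $B_l=\{y:M_ly=M_lx_l\}$ for $l\in[i]$. Then
\[\Pr\big[\Probe^T(B_1\cup\dots\cup B_{i-1},\,B_i,\,\epsilon/2)=x_i\big]\ge4^{-q-1}.\]
\end{lemma}

\begin{proof}
Take $a$ from Lemma~\ref{lem:grow} with $\delta=\epsilon/(16(n+2q))$. Every set below has a circuit of size $O(qn^2)\le w(n)/4$. Each $M_l$ has rank $m$ with probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$. We condition on all of them having rank $m$, which has probability at least $4^{-q}$. Their kernels are then independent uniform subspaces of codimension $m$, and $B_l=x_l+\ker M_l$.

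Let $R=\{x_1,\dots,x_{i-1}\}$ and $U=B_1\cup\dots\cup B_{i-1}$, and set
\begin{align*}
\Delta={}&|p_T(U)-p_T(R)|+|p_T(U\cup\{x_i\})-p_T(R\cup\{x_i\})|\\
&+\sum_{j=1}^n\big|p_T(U\cup(B_i\cap H_j))-p_T(U\cup(\{x_i\}\cap H_j))\big|.
\end{align*}
To bound the first two terms, replace $\{x_l\}$ by $B_l$ for $l=1,\dots,i-1$ in turn. At each step, condition on the earlier matrices and apply Lemma~\ref{lem:grow} with $H=\bits^n$. This shows that each of the two terms has expectation at most $q\delta$. Each of the other $n$ terms has expectation at most $\delta$, by conditioning on $M_1,\dots,M_{i-1}$ and applying Lemma~\ref{lem:grow} with $H=H_j$.

So $\E[\Delta]\le\epsilon/16$, and $\Delta\le\epsilon/8$ with probability at least $1/2$. In that event $x_i$ is $(\epsilon/2)$-visible over $U$, and \eqref{eq:close} holds for $x_i$ and $B_i$ with $\epsilon/2$ in place of $\epsilon$. By Lemma~\ref{lem:probe}, the output is then $x_i$ with probability at least $1/2$. Multiplying the three probabilities gives the bound.
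\end{proof}

\subsection{Case: Circuit ETH holds}

In this case we can take $m=O(\log n)$, so there are only polynomially many hash values to try. We first check that the pseudorandom function in our construction exists. This is a nonuniform version of a result of \cite{KMN14}.

\begin{lemma}\label{lem:owfexist}
If circuit ETH holds then one-way functions exist.
\end{lemma}

\begin{proof}
Let $w(n)=n^3$, and consider the function that maps $x\in\bits^n$ and a string of coins to the circuit $\Ob_w(\{x\})$ produced with those coins. By correctness, every preimage of this circuit has the same first component $x$. Suppose an adversary inverts the function with probability at least $2\delta$ for infinitely many $n$. Let $T(W)$ compute $P=\Ob_w(W)$, run the inverter on $P$ to get a first component $x'$, and return $P(x')$. This is a family of inspectors with $p_T(\emptyset)=0$, and $\E_x[p_T(\{x\})]>\delta$ for infinitely many $n$. Lemma~\ref{lem:hide}, with $U=\emptyset$, $k=n$ and $Q$ the identity, then forces $\mu_a(n)=n$ for infinitely many $n$. This contradicts circuit ETH.
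\end{proof}

\begin{lemma}\label{lem:universal}
If circuit ETH holds then $\HashGen_{n^3}$ is hardcore for every unpredictable source.
\end{lemma}

\begin{proof}
Suppose $A$ has advantage at least $3\epsilon$ on a source $(X,Z)$ for infinitely many $n$. Let $T_z$ be the inspectors of Lemma~\ref{lem:puncture}, take $a$ from Lemma~\ref{lem:decode} with $q=1$, and let $m=\mu_a(n)=O(\log n)$. Given $z$, choose $M\in\F^{m\times n}$ and $v\in\F^m$ uniformly and output $\Probe^{T_z}(\emptyset,\{y:My=v\},\epsilon/2)$.

For infinitely many $n$, the point $X$ is $\epsilon$-visible to $T_Z$ over $\emptyset$ with probability at least $\epsilon$. The event $v=MX$ has probability $2^{-m}$ and is independent of $(X,Z,M)$. So by Lemma~\ref{lem:decode} we output $X$ with probability at least $\epsilon2^{-m}/16$. This is not negligible, so the source is not unpredictable.
\end{proof}

For point obfuscation, the simulator tries every hash value and so lists every point that the adversary could notice.

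\begin{lemma}\label{lem:vbb}
If circuit ETH holds then statement 4 of Theorem~\ref{thm:equiv} holds.
\end{lemma}

\begin{proof}
Let $w(n)=n^3$ and $O(S)=\Ob_w(S)$. Given $A$, $g$ and $c$, let $T_z(W)=A(1^n,z,\Ob_w(W))$ for $|z|\le g(n)$. These form a family of inspectors, with a size bound that is determined by $g$ and the running time of $A$. We may assume that $c$ is a positive integer. Let $\epsilon=n^{-c}/(2q)$ and take $a$ from Lemma~\ref{lem:decode}. By circuit ETH there is an integer $C$ such that $m=\lceil C\log n\rceil$ satisfies $\mu_a(n)\le m\le n$ for all large $n$.

\begin{algorithm}[H]
\caption{$\Sim^S(1^n,z)$}
\begin{enumerate}
\item Set $L=\emptyset$.
\item Repeat $4^{q+1}n$ times:
\begin{enumerate}
\item Choose $M_1,\dots,M_q\in\F^{m\times n}$ uniformly.
\item For each $i\in[q]$ and all $v_1,\dots,v_i\in\F^m$, let $B_l=\{y:M_ly=v_l\}$ for $l\in[i]$, and add $\Probe^{T_z}(B_1\cup\dots\cup B_{i-1},B_i,\epsilon/2)$ to $L$.
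\end{enumerate}
\item Query the oracle on every element of $L$ to find $S'=S\cap L$.
\item Return $A(1^n,z,O(S'))$.
\end{enumerate}
\end{algorithm}

This algorithm is uniform, uses $A$ as a black box, and runs in polynomial time because $2^{qm}$ is polynomial in $n$.

Call $x\in S$ {\em relevant} if it is $\epsilon$-visible to $T_z$ over some subset of $S\setminus\{x\}$. By Lemma~\ref{lem:decode}, each repetition adds a given relevant point to $L$ with probability at least $4^{-q-1}$. So $L$ contains every relevant point except with probability $qe^{-n}$. If it does, then we can pass from $S$ to $S'$ by deleting at most $q$ points that are not relevant, and each deletion changes $p_{T_z}$ by less than $\epsilon$. The simulation error is therefore at most $q\epsilon+qe^{-n}+2\nu(n)$, which is at most $n^{-c}$ for large $n$.
\end{proof}

Lemma~\ref{lem:hide} can also be turned against a simulator. With many points, the auxiliary input can be locked by a password that is too long to search for, but that can be read from any circuit for $S$.

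\begin{lemma}\label{lem:attack}
If circuit ETH holds and there is a secure $q$-point obfuscator then $q(n)$ is bounded.
\end{lemma}

\begin{proof}
Let $O$ be the obfuscator and let $n$ be large. Put $\lambda=\lfloor\log n\rfloor$, $q'=\min(q(n),\lfloor\sqrt n\rfloor)$ and $k=q'\lambda\le n$. We write strings of length $n$ as triples with parts of lengths $n-2\lambda$, $\lambda$ and $\lambda$, and we encode elements of $[q']$ with $\lambda$ bits. For $\alpha\in\bits^{n-2\lambda}$ and $\beta=(\beta_1,\dots,\beta_{q'})\in\bits^k$, let
\[S_{\alpha,\beta}=\{(\alpha,i,\beta_i):i\in[q']\}.\]
Encode the outputs of $O$ on sets of size $q'$ as strings of a fixed polynomial length $d$. Let $Q_\alpha:\bits^d\to\bits^k$ do the following on the encoding of a circuit $P$. For each $i\in[q']$ it finds the first $\gamma\in\bits^\lambda$ with $P(\alpha,i,\gamma)=1$, using $0^\lambda$ if there is none, and it outputs the concatenation of these strings. On invalid encodings it outputs $0^k$. Then $Q_\alpha(O(S_{\alpha,\beta}))=\beta$, and $Q_\alpha$ has polynomial size because $2^\lambda\le n$. Choose a polynomial $w(n)\ge n^3$ such that $Q_\alpha$ and the empty subset of $\bits^d$ have circuits of size at most $w(n)/3$.

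Let $A(1^n,z,P)$ interpret $z$ as a circuit and return $z(P)$. When $P=O(S_{\alpha,\beta})$, it always returns $1$ if $z=\Ob_w(Q_\alpha^{-1}(\beta))$ and always returns $0$ if $z=\Ob_w(\emptyset)$. Let $\Sim$ be a simulator for $A$, with $c=1$ and with $g$ bounding the lengths of these strings $z$. For all $\alpha$ and $\beta$,
\begin{equation}\label{eq:sim}
\Pr\big[\Sim^{S_{\alpha,\beta}}(1^n,\Ob_w(Q_\alpha^{-1}(\beta)))=1\big]\ge1-\frac1n,
\qquad
\Pr\big[\Sim^{S_{\alpha,\beta}}(1^n,\Ob_w(\emptyset))=1\big]\le\frac1n.
\end{equation}

Let $T_\alpha(W)$ run $\Sim$ on $\Ob_w(W)$ and answer every oracle query with $0$. It accepts if $\Sim$ returns $1$ or makes a query whose first part is $\alpha$. The $T_\alpha$ form a family of inspectors of width $w$, and they do not depend on $\beta$. A run with no such query is identical to the run with the same coins and oracle $S_{\alpha,\beta}$. So by \eqref{eq:sim}, $T_\alpha$ accepts $Q_\alpha^{-1}(\beta)$ with probability at least $1-1/n$ for all $\alpha$ and $\beta$.

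On input $\emptyset$, the polynomially many queries of $\Sim$ do not depend on $\alpha$. There are $2^{n-2\lambda}$ choices of $\alpha$, so for some $\alpha$ a query with first part $\alpha$ occurs with probability at most $1/n$. By \eqref{eq:sim} again, this $T_\alpha$ accepts $\emptyset$ with probability at most $2/n$. Thus for every $\beta$,
\[p_{T_\alpha}(Q_\alpha^{-1}(\beta))-p_{T_\alpha}(\emptyset)\ge1-3/n-2\nu(n)>1/2.\]
Lemma~\ref{lem:hide} with $\delta=1/2$ now gives $q'\lambda=k\le\mu_a(n)=O(\log n)$ for all large $n$. So $q'$ is bounded, and hence so is $q$.
\end{proof}

\subsection{Case: Circuit ETH fails}

In this case a secret with slightly more than logarithmic entropy can be attacked by direct search, as in \cite{Wee05}.

\begin{lemma}\label{lem:necessary}
If circuit ETH fails then no $n$-bit hash family is hardcore for every unpredictable source, and there is no secure $1$-point obfuscator.
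\end{lemma}

\begin{proof}
Fix a hash family or an obfuscator. Choose an integer $b$ such that the circuits $\varphi$ defined below have size at most $n^b$ for all large $n$ and all $m\le n$. Since circuit ETH fails, there are a constant $a$ and an infinite sequence of values of $N$ along which $\mu_a(N)/\log N\to\infty$. Thin out the sequence so that the numbers $n=\lfloor N^{1/b}\rfloor$ are distinct, and let $I$ be the set of these numbers. For $n\in I$, put $m=\min(\mu_a(N),\lfloor n/2\rfloor)$. Then $m/\log n\to\infty$ along $I$, and a circuit of size $N^a\le(n+1)^{ab}$ decides the satisfiability of circuits with $m$ inputs and size at most $n^b$.

Let $X$ be uniform on $\bits^m\times\{0^{n-m}\}$ for $n\in I$ and uniform on $\bits^n$ otherwise, and let $Z$ be empty. This source is unpredictable. Given $(h,r)$ with $n\in I$, we accept if the circuit $\varphi(v)$ that tests whether $h(v,0^{n-m})=r$ is satisfiable. This always accepts when $r=h(X)$, and it accepts a uniform $r$ with probability at most $2^{m-n}\le2^{-n/2}$. So the hash family is not hardcore.

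For the obfuscator, let $n\in I$ and let $z$ consist of $m$ and the circuit that decides satisfiability. Given $z$ and $P=O(\{X\})$, the adversary decides whether $\varphi(v)=v_1\wedge P(v,0^{n-m})$ is satisfiable, and so it always outputs the first bit of $X$. A simulator for $c=1$ would have to output this bit with probability at least $1-1/n$. However, its run on an all-zero oracle is independent of $X$. If it makes at most $t(n)$ queries then it is correct with probability at most $1/2+t(n)2^{-m}$, which tends to $1/2$ along $I$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:equiv} and~\ref{thm:imposs}]
In Theorem~\ref{thm:equiv}, statement 1 implies statement 2 by Lemmas~\ref{lem:owfexist} and~\ref{lem:universal}, and it implies statement 4 by Lemma~\ref{lem:vbb}. Statement 4 implies statement 3. Each of statements 2 and 3 implies statement 1 by Lemma~\ref{lem:necessary}.

For Theorem~\ref{thm:imposs}, a secure $q$-point obfuscator is in particular a secure $1$-point obfuscator. So circuit ETH holds by Lemma~\ref{lem:necessary}, and $q$ is bounded by Lemma~\ref{lem:attack}.
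\end{proof}

It remains to prove Theorem~\ref{thm:weak}. When circuit ETH fails there may be too many buckets to try. For a one-way function, though, we can recognize a bucket that leads to a preimage, and so we can hand the search to the satisfiability algorithm. The argument is valid in both cases.

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We use $\HashGen_{n^3}$. Suppose that it is not weakly hardcore for some one-way family. Then some adversary has advantage at least $3\epsilon$ for all large $n$, for some inverse polynomial $\epsilon$. Let $T_z$ be the inspectors of Lemma~\ref{lem:puncture}, take $a$ from Lemma~\ref{lem:decode} with $q=1$, and let $m=\mu_a(n)$.

Given $z=(f,u)$, choose a uniform $M\in\F^{m\times n}$ and a uniform string $\rho$ of coins for $\Probe$, including the coins for its calls to $T_z$. For $v\in\F^m$, let $\xi(v)$ be the output of $\Probe^{T_z}(\emptyset,\{y:My=v\},\epsilon/2)$ with coins $\rho$. Let $\varphi(v)$ be the circuit that tests whether $f(\xi(v))=u$. There is an integer $b\ge2$ such that for large $n$, this circuit has size at most $n^b$, and so does every circuit obtained from it by fixing some inputs. By Lemmas~\ref{lem:puncture} and~\ref{lem:decode}, for all large $n$ we have $\xi(MX)=X$ with probability at least $\epsilon/16$. In that event $\varphi$ is satisfiable.

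We claim that $\mu_a(n^b)\ge\mu_a(n)$ for infinitely many $n$. Otherwise, for large $n$ we would have
\[\mu_a(n)>\mu_a(n^b)>\mu_a(n^{b^2})>\cdots,\]
which is impossible for nonnegative integers. Consider a large $n$ with $\mu_a(n^b)\ge m$. If $m=0$ then there is only one $v$ to try. Otherwise a circuit of size at most $n^{ab}$ decides the satisfiability of $\varphi$ and of its restrictions. By fixing one input at a time we find a satisfying $v$ whenever there is one, and then $\xi(v)$ is a preimage of $u$.

So a polynomial-size adversary inverts the family with probability at least $\epsilon/16$ for infinitely many $n$, which contradicts one-wayness.
\end{proof}

\end{document}
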